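# What Does Stationarity Identify in Normalized Consistency Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training is justified by a uniqueness principle: under the squared loss, the expected update vanishes at every input only for the exact flow map. In practice, each sampled correction is normalized by a pseudo-Huber loss or by tangent normalization. We show that this removes all information about the sampler from the stationarity condition. For Gaussian-smoothed sub-Gaussian data in dimension at least two, and at every normalization floor including zero, there is a dichotomy. If the data are Gaussian, the exact map is the only stationary map. Otherwise, the exact map is not stationary, and *every* continuous function is exactly the one-step sampler of a stationary map. These maps satisfy the endpoint condition and are uniformly dense among all continuous maps that do. They are locally Lipschitz off a null set, which is empty for generic mixtures of three or more Gaussians with a common isotropic covariance. At positive floors, they can also be made locally attracting for any prescribed finite set of trainable features. At finite gaps, smooth maps with arbitrarily small total regression error can generate the wrong distribution, so the known Wasserstein guarantee for squared-loss training has no analogue at a fixed effective floor. The proof links the geometry of conditional medians to convex integration.

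## 1 Introduction

Take a mixture of three unit-covariance Gaussians centered at the vertices of a triangle in the plane, and choose any continuous map $S$ of the plane to itself. The map may be constant, or it may transport noise to an unrelated dataset. We construct a consistency map that has the correct endpoint, is locally Lipschitz at interior times, and has one-step sampler exactly $S$. Its expected pseudo-Huber update on the mixture vanishes at almost every input. The construction works for every smoothing constant, however large. Under the squared loss, only the exact flow map has a vanishing update.

Samplewise normalization is part of the standard recipes for consistency training (Song and Dhariwal, 2024; Geng et al., 2025a; Lu and Song, 2025). Anonymous (2027) characterizes when it preserves stationarity at all floors and gives a mixture for which the exact map is not stationary. That paper also proves uniqueness of the stationary $C^1$ map when the conditional velocities are centrally symmetric. It leaves open what the stationary maps are when symmetry fails, and what they generate.

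One might expect a single, slightly biased replacement for the exact map, as in robust regression. We prove that stationarity instead places no restriction on the sampler, unless the data are Gaussian (Theorem 2).

The cause is that the sampled velocity $V$ is multiplied by the model's own Jacobian before it is normalized. The linear transport equation becomes a nonlinear system of $d$ equations for $d$ unknown functions. In this system, a steep layer with normal $\xi$ is stationary when it moves, to leading order, at the conditional median of $\xi\cdot V$. For non-Gaussian data, these speeds are not the components of any single velocity. This mismatch suffices to assemble stationary layers with any prescribed average motion.

We state the dichotomy in Section 4 and construct the stationary maps in Sections 5–6. Section 7 shows that they can attract fixed-feature training, and Section 8 treats smooth maps at finite gaps.

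## 2 Related work

Consistency models were introduced by Song et al. (2023). For squared losses, Kim et al. (2026) and Goldstein et al. (2026) study stationary points of stop-gradient objectives. Shen et al. (2026) and Nath et al. (2026) prove convergence of the functional dynamics to the exact map. The normalized convergence theorem of Nath et al. divides by a residual norm integrated over all inputs, which leaves the stationary set unchanged. Li et al. (2025) bound the sampling error by the summed regression errors of squared-loss training. Theorems 2 and 9 show that both uniqueness and this error bound fail under samplewise normalization.

**Relation to robust losses.** Our setting and the weighted-velocity identity in Section 5 come from Anonymous (2027), whose symmetry argument also underlies our Gaussian case. Heilmann and Ochs (2026) show that flow matching with the Euclidean loss learns a conditional geometric median, which equals the mean for Gaussian data. Their regression target does not involve the model Jacobian, so our mechanism is absent there. Median characterizations of the Gaussian law are studied by Letac et al. (2018) and, through Edgeworth expansions, by Bar-Lev and Hoessly (2026). Proposition 3 uses a similar third-cumulant expansion. Linearity of directional medians is the halfspace symmetry of Zuo and Serfling (2000).

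**Relation to convex integration.** Density statements of our kind are called h-principles and go back to Nash (1954) and Gromov (1986). Nonuniqueness of almost-everywhere solutions to first-order equations is classical (Dacorogna and Marcellini, 1999). Jimenez et al. (2026) discuss it for physics-informed networks with a convex Hamiltonian, where all such solutions lie on one side of the true one. Our Baire argument follows Kirchheim (2003) and De Lellis and Székelyhidi (2009), and the use of rank-one segments ending on the solution set follows Müller and Šverák (2003). These methods need a supply of suitable segments. Our main contribution is to produce that supply for every non-Gaussian law in our class, in every dimension $d\ge2$ and at every floor.

## 3 The normalized field and its zero set

Throughout, $d\ge2$, and the data have the form
$$Y=Y_0+sN,\qquad s>0,\qquad \mathbb E e^{c_0|Y_0|^2}<\infty\ \text{ for some }c_0>0,$$
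with $N$ an independent standard Gaussian. This class contains all finite mixtures of nondegenerate Gaussians, and all bounded laws with arbitrarily little Gaussian noise added.

Let $Z$ be another independent standard Gaussian, and put $X_t=(1-t)Z+tY$ and $V=Y-Z$. A *condition* is a point $z=(x,t)$ of the strip $\mathcal S=\mathbb R^d\times(0,1)$ or its closure. We write $\mathbb E_z$ for expectation given $X_t=x$, and $p_t$ for the density of $X_t$.

With $\sigma_t^2=(1-t)^2+t^2s^2$, Gaussian conditioning gives
$$V\mid z\ \overset{d}{=}\ \frac{\dot\sigma_t}{\sigma_t}x+\frac{s}{\sigma_t}(N+\epsilon_tY_z),\qquad \epsilon_t=\frac{1-t}{s\sigma_t}.\tag{1}$$
Here $Y_z$ is independent of $N$, and its law is that of $Y_0$ reweighted by $\exp(-|x-ty|^2/2\sigma_t^2)$. Thus $V\mid z$ has a smooth positive density that depends continuously on $z$. The density and its derivatives have Gaussian tails, locally uniformly in $z$.

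The mean velocity $v(z)=\mathbb E_zV$ has a complete smooth flow (Appendix A.1). The *exact map* $f_*(x,t)$ follows this flow to time one.

**Scores and fields.** Fix a floor $\tau\ge0$ and either normalizer
$$n_\tau(u)=\sqrt{|u|^2+\tau^2}\qquad\text{or}\qquad n_\tau(u)=|u|+\tau .$$
The first is pseudo-Huber (PH) normalization, and the second is tangent normalization. The score is $\psi_\tau(u)=u/n_\tau(u)$, with $\psi_0(0)=0$.

For $y\in\mathbb R^d$, write $\tilde y=(1,y)$. The derivative $Df=(\partial_tf,D_xf)$ takes values in the $d\times(1+d)$ matrices $A=(q,P)$, which carry the Frobenius norm. The sampled correction and the conditional field are
$$C_f=Df(z)\tilde V,\qquad B_\tau(f;z)=\mathbb E_z\psi_\tau(C_f).$$
The squared loss gives the *linear field* $\mathbb E_zC_f=\partial_tf+D_xf\,v$.

**Admissible and stationary maps.** A map $f:\overline{\mathcal S}\to\mathbb R^d$ is *admissible* if it meets three conditions:

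- it is continuous;
- $f(x,1)=x$;
- it is locally Lipschitz on $\mathcal S$ outside the zero set of some real-analytic function that is not identically zero.

Such a zero set is null. An admissible map is *stationary* if $B_\tau(f;z)=0$ for almost every $z$. Its *sampler* is $f(\cdot,0)$.

This notion of stationarity does not rely on cancellation in parameter space. If a model represents a stationary map, then its parameter field $\mathbb E[J^\top B_\tau]$ vanishes for every deterministic integrable parameter Jacobian $J$ and every absolutely continuous law of conditions.

**Robust locations.** The score is the gradient of a convex radial loss $\rho_\tau$ with $\rho_\tau(0)=0$. For an integrable random vector $W$, let $\operatorname{Loc}_\tau(W)$ denote a minimizer of $b\mapsto\mathbb E\rho_\tau(W-b)$. Define the residual
$$r(z,A)=\operatorname{Loc}_\tau(A\tilde V\mid z).$$

**Proposition 1** (Location form)**.** *The residual is uniquely defined and jointly continuous in $(\tau,z,A)$. It satisfies*
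$$r(z,(q,P))=q+r(z,(0,P)),\qquad |r(z,A)|\le\tau+3\mathbb E_z|A\tilde V|,\tag{2}$$
*and it vanishes exactly when $\mathbb E_z\psi_\tau(A\tilde V)=0$. Where $P$ is invertible, it is differentiable in $A$, with a jointly continuous derivative.*

The proof is in Appendix A.1.

## 4 Stationarity identifies the map only for Gaussian data

**Theorem 2** (Uniqueness or arbitrary samplers)**.** *Fix any floor $\tau\ge0$ and either normalizer.*

1. *For every data law above, $f_*$ is the only admissible map whose linear field vanishes almost everywhere.*
2. *If $Y$ is Gaussian, then $f_*$ is the only stationary map.*
3. *If $Y$ is not Gaussian, then $f_*$ is not stationary. Moreover, for every continuous $g:\overline{\mathcal S}\to\mathbb R^d$ with $g(x,1)=x$ and every $\varepsilon>0$, there is a stationary map $f$ with*
$$f(\cdot,0)=g(\cdot,0),\qquad \sup_{\overline{\mathcal S}}|f-g|\le\varepsilon .$$

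Taking $g=tx+(1-t)S(x)$ realizes any continuous sampler $S$. Taking $g$ to be the exact map of a second dataset gives a map that is stationary for the first dataset and generates the second exactly. Taking $g=f_*$ shows that stationarity does not exclude perfect samples either.

All three parts use the same class of maps, so the difference comes from the loss and the data. Parts 1 and 2 are proved in Appendix A.2.

**Directional medians.** Let $m_z(\xi)$ be the median of $\xi\cdot V$ given $z$. This function of $\xi$ is odd and homogeneous of degree one. Implicit differentiation of $\Pr_z(\xi\cdot V\le m)=1/2$ shows that it is smooth for $\xi\ne0$, with gradient
$$u_z(\xi):=\nabla m_z(\xi)=\mathbb E_z[V\mid \xi\cdot V=m_z(\xi)].$$
Both $m$ and $u$ are jointly continuous in $z$ and $\xi\neq0$. Our construction takes place on the open set
$$\Omega=\{z\in\mathcal S:\ m_z\text{ is not linear}\},$$
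and the maps it produces are locally Lipschitz on all of $\Omega$.

**Proposition 3** (Non-Gaussian data)**.** *Suppose that $Y$ is not Gaussian.*

1. *The exact map is not stationary at any floor.*
2. *The set $\mathcal S\setminus\Omega$ lies in the zero set of a nonzero real-analytic function.*
3. *If the support of $Y_0$ is finite and has no center of symmetry, then $\Omega=\mathcal S$.*

We prove this in Appendix A.3. Part 3 covers the triangle from the introduction.

## 5 From nonlinear medians to rank-one connections

A rapid oscillation can move the derivative of a map along a rank-one line $A+\mathbb R\,a\otimes\zeta$ while barely changing the map. We need such lines to reach the set $\{r=0\}$ in one direction and to point toward the origin in the other. The second property keeps the derivative bounded when oscillations are superposed. It comes from the following geometric fact.

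**Lemma 4** (No symmetric tangent field)**.** *Fix $z\in\Omega$. For $\xi\neq0$, put $\zeta(\xi)=(-m_z(\xi),\xi)$. For every $A\ne0$, there is a unit vector $\xi$ with*
$$A\tilde u_z(\xi)\cdot A\zeta(\xi)\ne0 .$$

*Proof.* Let $H(\omega,\xi)=\omega+m_z(\xi)$ and $\Sigma=\{H=0\}\setminus\{0\}$. The set $\Sigma$ is a closed smooth hypersurface of $\mathbb R^{1+d}\setminus\{0\}$. The gradient $\nabla H=\tilde u_z(\xi)$ does not depend on $\omega$. Since $u_z$ is bounded, the gradient lies in a closed cone
$$\mathcal C=\{(y_0,y):|y|\le Ly_0\},\qquad L>0 .$$

Suppose that the claim fails, and set $G=A^\top A$. This matrix is nonzero and singular, so its largest and smallest eigenvalues differ. By assumption, the vector field $\zeta\mapsto G\zeta$ is tangent to $\Sigma$. Hence $e^{\beta G}$ preserves $\Sigma$ for all real $\beta$, and by continuity it preserves the sign of $H$.

The flow carries normals to normals. For $\zeta\in\Sigma$, the vector $e^{\beta G}\nabla H(\zeta)$ is therefore a positive multiple of $\nabla H(e^{-\beta G}\zeta)$, and it lies in $\mathcal C$. Let $\Pi$ be the orthogonal projection onto either extreme eigenspace of $G$. Rescaling and sending $\beta\to\pm\infty$ gives $\Pi\nabla H\in\mathcal C$ wherever $\xi\ne0$.

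This eigenspace contains a vector $e\neq0$ with $e\cdot\nabla H\ge0$ everywhere. To see this, let $e_0=(1,0)$. If $\Pi e_0\ne0$, take $e=\Pi e_0$. If $\Pi e_0=0$, then $\Pi\nabla H$ is an element of $\mathcal C$ with first coordinate zero. It therefore vanishes, and any $e$ in the eigenspace works. Lines that avoid the axis $\{\xi=0\}$ are dense, so $H$ is nondecreasing along every line in direction $e$. In particular, $H(e)\ge0$.

Suppose that $H(e)=0$. Then $H$ is differentiable at $e$, and oddness and homogeneity give
$$H(\zeta+\beta e)=\beta H(e+\zeta/\beta)\longrightarrow\nabla H(e)\cdot\zeta$$
both as $\beta\to+\infty$ and as $\beta\to-\infty$. A monotone function with equal limits is constant. So $H$ is linear, contradicting $z\in\Omega$.

We have thus found $e_+$ and $e_-$, in the top and bottom eigenspaces, with $H(e_\pm)>0$. The direction of $e^{\beta G}(e_+-e_-)$ tends to that of $e_+$ as $\beta\to+\infty$, and to that of $-e_-$ as $\beta\to-\infty$. The sign of $H$ changes along this orbit, which is a contradiction. □

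The next lemma connects medians to the normalized field. When the correction has a large rank-one part, the normalization weight concentrates on a median hyperplane.

**Lemma 5** (Large rank-one corrections)**.** *Fix a compact set of conditions and constants $R,\bar\tau$. Let $z$ belong to this set, and let $|A|\le R$, $0<\tau\le\bar\tau$, $\lambda>0$, and $|a|=|\xi|=1$. Put*
$$C=A\tilde V+\lambda a(\omega+\xi\cdot V).$$
*There is a unique $\omega$ with $a\cdot\mathbb E_z\psi_\tau(C)=0$. At this value, define*
$$w=1/n_\tau(C),\qquad v_w=\mathbb E_z[wV]/\mathbb E_z[w].$$
*Both $\omega$ and $v_w$ are continuous in $a$. As $\lambda\to\infty$, uniformly in all the other variables,*
$$\omega+m_z(\xi)\to0,\qquad v_w-u_z(\xi)\to0 .$$

The proof is in Appendix A.4. This lemma solves one of the $d$ stationarity equations. A fixed point in $a$ solves the other $d-1$.

**Proposition 6** (Outward connections)**.** *Let $\overline Q\subset\Omega$ be compact. There is $\kappa\in(0,1)$ such that, for every $R>0$, some $M<\infty$ has the following property. Whenever $z\in\overline Q$ and $R/2\le|A|\le R$, there is a rank-one matrix $E$ with*
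$$r(z,A+E)=0,\qquad R<|A+E|<M,\qquad \langle A,E\rangle\ge\kappa|A||E| .$$

*Proof.* By Lemma 4, compactness, and homogeneity, there is $\kappa\in(0,1)$ such that each pair $(z,A)$ admits a unit $\xi$ with
$$|A\tilde u\cdot A\zeta|\ge2\kappa|A|^2|\tilde u||\zeta|,\qquad u=u_z(\xi),\quad \zeta=\zeta(\xi).$$
It follows that $|A\tilde u|\ge\kappa R$. For one choice of sign, $a_0=\pm A\tilde u/|A\tilde u|$ satisfies
$$a_0\cdot A\zeta\ge2\kappa|A||\zeta| .\tag{3}$$

First let $\tau>0$. Using the same sign and the quantities from Lemma 5, consider the map
$$a\longmapsto\pm A\tilde v_w(a)/|A\tilde v_w(a)| .$$
For large $\lambda$, chosen independently of $(z,A)$, this map is continuous and sends the unit sphere into an arbitrarily small closed cap around $a_0$. Brouwer's theorem gives a fixed point $a$ in the cap.

Put $\zeta'=(\omega(a),\xi)$ and $E=\lambda a\otimes\zeta'$. Then
$$\mathbb E_z\psi_\tau((A+E)\tilde V)=\mathbb E_z[w]\,\bigl(A\tilde v_w+\lambda a\,(\zeta'\cdot\tilde v_w)\bigr).$$
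This vector is parallel to $a$ by the fixed-point property, and orthogonal to $a$ by the choice of $\omega$. So it vanishes.

As $\lambda$ grows, $(a,\zeta')$ approaches $(a_0,\zeta)$ uniformly. Since $\langle A,a\otimes\zeta'\rangle=a\cdot A\zeta'$, inequality (3) gives the angle bound for one fixed $\lambda\ge3R$. Also $|A+E|\ge2R$, and $|E|$ is uniformly bounded.

The choice of $\lambda$ is uniform over floors in $(0,1]$. For $\tau=0$, take a convergent subsequence of the matrices $E$ as the floor decreases to zero, and use the continuity of $r$. □

## 6 From rank-one connections to stationary maps

We first solve the stationarity system on a box, with arbitrary smooth values on its whole boundary.

**Proposition 7** (Local solutions)**.** *Let $Q$ be a bounded open box with $\overline Q\subset\Omega$, and let $R>0$. There is $M<\infty$ with the following property. For every $g$ smooth near $\overline Q$ with $\max_{\overline Q}|Dg|<R$, and every $\varepsilon>0$, some $M$-Lipschitz map $f$ on $\overline Q$ satisfies*
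$$f=g\text{ on }\partial Q,\qquad |f-g|\le\varepsilon,\qquad r(z,Df)=0\ \text{ and }\ |Df|\ge R\ \text{ a.e.}$$
*Moreover, $f$ is a limit, uniformly and in $W^{1,2}(Q)$, of $M$-Lipschitz maps in $g+C_c^\infty(Q)$.*

*Proof.* Take $\kappa$ and $M>R$ from Proposition 6, and fix $\vartheta$ with $\max(1/2,\sqrt{1-\kappa^2})<\vartheta<1$. We seek a map on which the continuous defect
$$\Delta(z,A)=|r(z,A)|+(R-|A|)_+$$
vanishes almost everywhere.

*Step 1: an open set of derivatives.* A *leg* at $z$ is an open segment $(A_0,A_1)$, with $A_1-A_0=a\otimes\zeta$, that meets three conditions:

- $|A_0|<\vartheta R$ and $R<|A_1|<M$;
- $r(z,A_1)=0$, and the spatial block of $A_1$ is invertible;
- $b\mapsto r(z,A_1+b\otimes\zeta)$ has an invertible derivative at $b=0$.

Let $\mathcal U_z$ be the union of the ball $\{|A|<R\}$ and all legs at $z$. We claim that $\mathcal U=\{(z,A):z\in\overline Q,\ A\in\mathcal U_z\}$ is relatively open.

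Suppose that $A=(1-\mu)A_0+\mu A_1$ lies on a leg at $z$, and let $(z',A')$ be close to $(z,A)$. The implicit function theorem gives a small $b$ such that
$$A_1'=A_1+(A'-A)+b\otimes\zeta$$
satisfies $r(z',A_1')=0$. Put
$$A_0'=A_0+(A'-A)-\tfrac{\mu}{1-\mu}\,b\otimes\zeta .$$
Then $(A_0',A_1')$ is a leg at $z'$ that contains $A'$. This proves the claim.

*Step 2: segments of uniform length.* Fix $\alpha>0$. By uniform continuity, there is $\gamma\in(0,(1-\vartheta)R)$ with the following property. For $z\in\overline Q$ and matrices of norm at most $M$, any $A$ with $\Delta(z,A)\ge\alpha$ is more than $2\gamma$ away from every zero of $\Delta(z,\cdot)$.

Let $A\in\mathcal U_z$ satisfy $\Delta(z,A)\ge\alpha$. We claim that there are matrices $A'$ arbitrarily close to $A$ that are midpoints of closed rank-one segments in $\mathcal U_z$ of half-length $\gamma$.

If $|A|<R/2$, take $A'=A$ and any rank-one direction.

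Next, any point on a leg at distance more than $\gamma$ from $A_1$ is such a midpoint. Indeed, the segment along the leg stops short of $A_1$, and any part of it at or beyond $A_0$ has norm below $\vartheta R+\gamma<R$. This settles the case in which $A$ lies on a leg.

In the remaining case, $R/2\le|A|<R$. Take $E$ from Proposition 6, and put
$$A_1=A+E,\qquad A_0=A-\langle A,E\rangle E/|E|^2 .$$
Then $A\in(A_0,A_1)$ and $|A_0|\le\sqrt{1-\kappa^2}\,|A|<\vartheta R$. Write $A_1-A_0=a\otimes(\omega,\xi)$. Two arbitrarily small changes turn this segment into a leg.

First, translate it so that $A_1$ becomes $(-r(z,(0,P')),P')$, where $P'$ is invertible and close to the original spatial block. Second, keep this endpoint and $a,\xi$ fixed, and vary $\omega$. By (2), the derivative in the definition of a leg is $\omega I$ plus a matrix independent of $\omega$. It is therefore invertible for all but finitely many $\omega$.

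The resulting leg passes arbitrarily close to $A$, at a point more than $\gamma$ from its outer endpoint. This proves the claim.

*Step 3: a localized oscillation.* Fix cutoffs $\chi_1,\chi_2\in C_c^\infty$ of the unit ball of $\mathbb R^{1+d}$, with $0\le\chi_2\le1$, $\chi_2\not\equiv0$, and $\chi_1=1$ near the support of $\chi_2$. For a segment $A'\pm b\otimes\zeta$ from Step 2, define
$$\varphi(y)=\chi_1(y)(A'-A)y+k^{-1}\chi_2(y)\,b\sin(k\zeta\cdot y).$$
On the support of $\chi_2$,
$$A+D\varphi=A'+\chi_2\cos(k\zeta\cdot y)\,b\otimes\zeta+O(1/k).$$
Elsewhere, $D\varphi=O(|A'-A|)$. Choose $A'$ close to $A$, and then choose $k$ large. Since $\mathcal U_z$ is open, $A+D\varphi$ takes all its values in $\mathcal U_z$. The mean of $|D\varphi|^2$ over the ball is at least $c\gamma^2$, where $c>0$ depends only on $\chi_2$.

*Step 4: perturbing a map.* Let
$$\mathcal X_0=\{f\in g+C_c^\infty(Q):\ Df(z)\in\mathcal U_z\text{ for all }z\in\overline Q\}.$$
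This set contains $g$. For $f\in\mathcal X_0$, let $O_\alpha(f)$ be the open subset of $Q$ on which $\Delta(z,Df)>\alpha$.

At each $z\in O_\alpha(f)$, take $\varphi$ from Step 3 with $A=Df(z)$. Since $\mathcal U$ is open and $Df$ is continuous, adding $\varrho\,\varphi((\cdot-z)/\varrho)$ keeps the map in $\mathcal X_0$ for all small $\varrho$. Vitali's theorem selects finitely many disjoint balls of this kind that cover half the measure of $O_\alpha(f)$. We obtain $f'\in\mathcal X_0$, arbitrarily close to $f$ in the uniform norm, with
$$\|Df'-Df\|_{L^2}^2\ge\tfrac12c\gamma^2\,|O_\alpha(f)| .\tag{4}$$

*Step 5: Baire category.* Let $\mathcal X$ be the uniform closure of $\mathcal X_0$. It is a complete metric space of $M$-Lipschitz maps that equal $g$ on $\partial Q$. Mollifying $f-g$ shows that $D:\mathcal X\to L^2(Q)$ is a pointwise limit of continuous maps. By Baire's theorem, its points of continuity are dense.

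Choose such a point $f$ within $\varepsilon$ of $g$, and choose $f_j\in\mathcal X_0$ converging to $f$. Then $Df_j\to Df$ in $L^2$, so $\Delta(\cdot,Df_j)\to\Delta(\cdot,Df)$ in measure.

Suppose that $\Delta(\cdot,Df)>2\alpha$ on a set of positive measure for some $\alpha>0$. Then $|O_\alpha(f_j)|$ is bounded below for large $j$. Step 4 gives $f_j'\to f$ uniformly, with $\|Df_j'-Df_j\|_{L^2}$ bounded below by (4). This contradicts the continuity of $D$ at $f$. Hence $\Delta(z,Df)=0$ almost everywhere. □

*Proof of Theorem 2, part 3.* The first assertion is part 1 of Proposition 3.

By a partition of unity, choose $g_1$ smooth on $\mathcal S$ with $|g_1-g|\le\varepsilon t(1-t)$. It extends continuously by $g$ at $t=0$ and $t=1$. Decompose $\Omega$ into a locally finite family of closed Whitney cubes $\overline Q_j\subset\Omega$, $j\ge1$, with disjoint interiors.

On $Q_j$, apply Proposition 7 to $g_1$, with any $R_j>\max_{\overline Q_j}|Dg_1|$ and tolerance $2^{-j-1}\varepsilon$. Set $f=g_1$ elsewhere.

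The difference $f-g_1$ is a uniformly convergent sum of continuous functions, each supported in one cube. Thus $f$ is continuous, agrees with $g$ at both ends of the time interval, and is within $\varepsilon$ of $g$. Local finiteness makes it locally Lipschitz on $\Omega$. By part 2 of Proposition 3, it is admissible, and the open cubes cover almost all of $\mathcal S$. Proposition 1 then gives $B_\tau(f;z)=0$ almost everywhere. □

## 7 Attracting equilibria with fixed features

We next ask whether training would at least be repelled by these maps. Following Anonymous (2027), we consider a fixed base map plus finitely many trainable features.

Let $F:\overline{\mathcal S}\to\mathbb R^{d\times p}$ be $C^1$, with $F$ and $DF$ bounded, $F(x,1)=0$, and linearly independent columns. Conditions have density $\pi(z)=h(t)p_t(x)$, where $h$ is continuous, bounded, and positive on $(0,1)$. With the detached teacher on the data side, the expected training dynamics of $f+F\theta$ are
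$$\dot\theta=\Gamma(\theta),\qquad \Gamma(\theta)=\int_{\mathcal S}F^\top B_\tau(f+F\theta;z)\,\pi(z)\,dz .\tag{5}$$

**Theorem 8** (Attracting stationary maps)**.** *Let $Y$ be non-Gaussian and $\tau>0$. For any such $F$ and $h$, the map $f$ in part 3 of Theorem 2 can be chosen so that $\theta=0$ is a locally exponentially stable equilibrium of (5).*

*Proof.* Write $M\prec0$ when a matrix has negative definite symmetric part, and put $\Lambda=F^\top(\partial_t+v\cdot\nabla)F$. For $\theta\neq0$, integration by parts in time gives
$$\int_{\mathcal S}t\,p_t\,\theta^\top\Lambda\theta\,dz=\frac12\int_0^1t\,\frac{d}{dt}\mathbb E|F(X_t,t)\theta|^2dt=-\frac12\int_0^1\mathbb E|F(X_t,t)\theta|^2dt<0 .$$
Since $\Omega$ has full measure, a Riemann sum gives finitely many distinct points $z_i\in\Omega$ and weights $c_i>0$ with $\sum_ic_i\Lambda(z_i)\prec0$.

In the proof of Theorem 2, change $g_1$ by at most $\varepsilon/4$, in small balls around these points, so that it is constant near each $z_i$. Let $W$ be the union of the cubes centered at $z_i$ with volumes $\eta c_i/\pi(z_i)$. For small $\eta$, these cubes are disjoint and lie in $\Omega$, the map $g_1$ is constant on each of them, and $\int_W\Lambda\pi\prec0$.

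Keep $f=g_1$ on $W$, where the correction is zero. Subdivide the parts of the Whitney cubes outside $W$ into a locally finite family of boxes $Q_j$, and apply Proposition 7 on each box as before. The resulting map is stationary, so $\Gamma(0)=0$.

The score is $C^1$, and $\|\nabla\psi_\tau(u)\|_{\rm op}\le1/n_\tau(u)\le1/\tau$. By dominated convergence, $\Gamma$ is $C^1$ and
$$D\Gamma(0)=\int_{\mathcal S}F^\top\mathbb E_z\bigl[\nabla\psi_\tau(C_f)\,(\partial_t+V\cdot\nabla)F\bigr]\pi\,dz .$$
The set $W$ contributes $\tau^{-1}\int_W\Lambda\pi\prec0$. The contribution of $Q_j$ is at most a constant times
$$\sup_{z\in\overline Q_j,\ |A|\ge R_j}\mathbb E_z\bigl[|\tilde V|/n_\tau(A\tilde V)\bigr].$$
This supremum tends to zero as $R_j\to\infty$. Indeed, along a sequence with $|A|\to\infty$ and $A/|A|\to\hat A$, we have $\hat A\tilde V\neq0$ almost everywhere, and the integrand is dominated by $|\tilde V|/\tau$.

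Choose each $R_j$ large enough that the sum of these contributions preserves $D\Gamma(0)\prec0$. Stability follows by linearization. □

For example, take $g=f_*+F\theta^\dagger$ for an arbitrary $\theta^\dagger$. At $\theta=-\theta^\dagger$, the model is uniformly within $\varepsilon$ of the exact map and samples the data exactly. Yet the model has an attracting equilibrium whose sampler is displaced by $F(\cdot,0)\theta^\dagger$. At that equilibrium, the expected gradient also vanishes in every feature that might be added later.

## 8 Finite gaps and regression error

The maps above solve a differential equation and have rough derivatives. We now derive a consequence for smooth maps and finite gaps.

Let $\delta=1/T$, $t_k=k\delta$, and $f_k=f(\cdot,t_k)$. We use the loss $\rho_{\tau\delta}$. In the PH case, this is the usual loss with smoothing constant $c=\tau\delta$, including $c=0$. The population regression target and the total regression error are
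$$\hat f_k(x)=\operatorname{Loc}_{\tau\delta}\bigl(f_{k+1}(X_{t_{k+1}})\mid X_{t_k}=x\bigr),\qquad \mathcal E_T(f)=\sum_{k<T}\mathbb E\bigl|f_k(X_{t_k})-\hat f_k(X_{t_k})\bigr| .$$
Any measurable choice of minimizer may be used. Let $\mathcal E_T^{\rm lin}$ be the same quantity with conditional means as targets.

For squared loss on a variance-preserving schedule, Li et al. (2025, Theorem 1) bound the Wasserstein-1 sampling error by the total regression error plus a term that vanishes as $T\to\infty$. They assume that the exact flow is Lipschitz. The next result rules out any bound of this form for $\mathcal E_T$.

**Theorem 9** (Small regression error with a prescribed sampler)**.** *Let $Y$ be non-Gaussian and $\tau\ge0$. Let $S:\mathbb R^d\to\mathbb R^d$ be smooth and Lipschitz. For every $\varepsilon>0$, there is a smooth map $f$ with bounded $D_xf$, $f(x,1)=x$, and $f(\cdot,0)=S$, such that*
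$$\lim_{T\to\infty}\mathcal E_T(f)\le\varepsilon,\qquad\text{whereas}\qquad \lim_{T\to\infty}\mathcal E_T^{\rm lin}(f)\ge W_1\bigl(\operatorname{law}S(Z),\operatorname{law}Y\bigr).$$
*On each compact subset of $\Omega$, the derivative $Df$ is bounded independently of $\varepsilon$.*

*Proof.* Put $g=tx+(1-t)S(x)$. By (2), the function $|r(z,Dg)|\,p_t(x)$ is integrable on $\mathcal S$. Choose finitely many Whitney cubes of $\Omega$ outside which its integral is below $\varepsilon/2$. On these cubes, replace $g$ by the smooth approximations from Proposition 7, with each $R_j$ fixed independently of $\varepsilon$. This gives $f\in g+C_c^\infty(\Omega)$ with the stated derivative bounds and
$$\int_{\mathcal S}|r(z,Df)|\,p_t(x)\,dz\le\varepsilon .\tag{6}$$

Let $C_\delta=[f(x+\delta V,t+\delta)-f(x,t)]/\delta$. Since $\rho_{\tau\delta}(\delta u)=\delta\rho_\tau(u)$, we have $\hat f_k-f_k=\delta\operatorname{Loc}_\tau(C_\delta\mid z)$. Therefore
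$$\mathcal E_T(f)=\int_0^1\mathbb E\bigl|\operatorname{Loc}_\tau(C_\delta\mid z_T)\bigr|\,dt,\qquad z_T=(X_{\lfloor Tt\rfloor\delta},\lfloor Tt\rfloor\delta).$$

For each $t$ and each sample path, $z_T\to z=(X_t,t)$. The conditional law of $C_\delta$ at $z_T$ converges in $W_1$ to that of $C_f$ at $z$, because the conditional densities converge under a Gaussian envelope. By Appendix A.1, the locations converge to $r(z,Df(z))$.

Along the path, $|C_\delta|\le L(1+|Z|+|Y|)$ for a constant $L$. The locations are thus bounded by $\tau$ plus three times a conditional expectation of this fixed integrable variable, so they are uniformly integrable. Hence $\mathcal E_T(f)$ converges to the integral in (6).

The same argument applies to conditional means. If $x_t$ is the exact flow started at $Z$, then
$$\lim_{T\to\infty}\mathcal E_T^{\rm lin}(f)=\mathbb E\int_0^1\Bigl|\frac{d}{dt}f(x_t,t)\Bigr|dt\ge\mathbb E|x_1-S(Z)| .$$
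Since $x_1$ has the law of $Y$, this is at least the stated Wasserstein distance. □

At a fixed gap and a positive floor, the recursion $f_k=\hat f_k$ has a unique exact solution. Theorem 9 shows that this uniqueness is not stable uniformly in the gap. Errors with an arbitrarily small *sum* over all time steps can select any smooth Lipschitz sampler.

## 9 Scope and Limitations

Our results concern what stationarity and regression accuracy can certify. They do not show that standard networks, trained from standard initializations, reach the maps we construct. These maps oscillate on fine scales, and their Lipschitz constants are not explicit and may be very large. Theorem 8 is local, and its base map depends on the features. We make no claim of stability against all perturbations in function space. Uniqueness among $C^1$ maps for non-Gaussian data remains open.

The construction needs $d\ge2$, since every odd homogeneous function of one variable is linear. It also uses the regularity supplied by Gaussian smoothing. We do not treat adaptive weights with exponents other than one half (Geng et al., 2025b). Theorem 9 keeps the effective floor $c/\delta$ fixed, so it does not cover a fixed $c>0$ with a vanishing gap.

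The phenomenon disappears whenever the conditional field is a positive scalar multiple of the linear field, because part 1 of Theorem 2 then applies. This covers weights that depend only on the condition, and corrections computed from the exact marginal velocity. For samplewise normalization, a distributional guarantee must use information beyond stationarity, such as smoothness of the model, the initialization, or the finite gap.

## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## Reproducibility statement

All results are analytic, and none relies on numerical computation. Proofs omitted from the main text appear in Appendix A.

# A Proofs and assumptions

## A.1 Conditional laws and robust locations

**Regularity of the flow.** The weight defining $Y_z$ is at most one. By Jensen's inequality, its mean is at least $e^{-C(1+|x|^2)}$, uniformly for $t\in[0,1]$. Hence
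$$\mathbb Ee^{c_0|Y_z|^2}\le Ce^{C(1+|x|^2)} .$$
This gives the Gaussian tail bounds in Section 3. A second use of Jensen's inequality gives $|v(z)|\le C(1+|x|)$.

By (1), $v$ is smooth on $\overline{\mathcal S}$. Its flow is therefore complete and consists of diffeomorphisms. By the continuity equation, it transports $p_0$ to $p_t$.

**Analyticity.** Both $v(z)$ and $\Pr_z(\xi\cdot V\le m)$, for fixed $\xi\neq0$, are ratios of expectations over $Y_0$. The integrands are holomorphic in $(m,z)$ near any real point with $z\in\mathcal S$. The Gaussian distribution function satisfies $|\Phi(y)|\le1+|\operatorname{Im}y|\,e^{(\operatorname{Im}y)^2/2}$. On a small enough complex neighborhood, the integrands are therefore bounded by $Ce^{c_0|Y_0|^2}$.

Thus $v$ is real analytic on $\mathcal S$. By the implicit function theorem, so is $z\mapsto m_z(\xi)$.

**Proof of Proposition 1.** The loss is 1-Lipschitz and satisfies $(|u|-\tau)/2\le\rho_\tau(u)\le|u|$. A minimizer therefore exists, and comparison with $b=0$ gives
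$$|\operatorname{Loc}_\tau(W)|\le\tau+3\mathbb E|W| .$$
Suppose that the laws of $W_j$ converge in Wasserstein-1 distance and that the floors converge. Then the objectives converge locally uniformly, and their minimizers are bounded. Any choice of minimizers converges, provided that the limiting minimizer is unique.

For $W=q+PV$, uniqueness follows from strict convexity when $\tau>0$ or $\operatorname{rank}P\ge2$. If $\tau=0$ and $P$ has rank one, then $W$ has a positive density on a line, and the minimizer is its unique median on that line. The case $P=0$ is immediate. This proves continuity and (2).

If $\tau>0$ or $P\ne0$, the objective is differentiable, with gradient $-\mathbb E_z\psi_\tau(W-b)$. If $\tau=0$ and $P=0$, both the field and the residual vanish exactly when $q=0$. This proves the equivalence of the zero sets.

For invertible $P$, the field $\mathbb E_z\psi_\tau(q+PV)$ is the integral of a bounded function against a density that is smooth in $(q,P)$, with Gaussian bounds. It is therefore differentiable in $(q,P)$, with a jointly continuous derivative. Its derivative in $q$ is $\mathbb E_z\nabla\psi_\tau(W)$, which is positive definite. For $\tau=0$, this uses the formula
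$$\nabla\psi_0(u)=\frac{I-uu^\top/|u|^2}{|u|},$$
which is locally integrable because $d\ge2$. The implicit function theorem completes the proof. □

## A.2 Uniqueness

**Proof of Theorem 2, parts 1 and 2.** The exact map is constant along trajectories, so its linear field vanishes. Conversely, let $f$ be admissible with $\partial_tf+D_xf\,v=0$ almost everywhere. Let $\phi$ be an analytic function that defines its exceptional set, and let $x_t(y)$ be the trajectory started at $y$.

The function $t\mapsto\phi(x_t(y),t)$ is analytic on $(0,1)$. The flow preserves null sets, so by Fubini's theorem this function is not identically zero for almost every $y$. Its zeros are then isolated.

Between these zeros, $t\mapsto f(x_t(y),t)$ is locally Lipschitz. For almost every $y$, its derivative vanishes almost everywhere, again by Fubini's theorem. By continuity it is constant on $[0,1]$, and hence equal to $x_1(y)$. Continuity in $y$ gives $f=f_*$.

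If $Y$ is Gaussian, then $V\mid z$ is Gaussian, so $A\tilde V$ is symmetric about $A\tilde v$. Uniqueness of the location gives $r(z,A)=A\tilde v$. Part 2 now follows from part 1. □

## A.3 Non-Gaussian data

**Proof of Proposition 3.** Define
$$K(\theta)=\log\mathbb E\exp\bigl(\theta\cdot Y_0-|Y_0|^2/2s^2\bigr).$$
This function lies between an affine function and $s^2|\theta|^2/2$. The density of $Y$ is proportional to $\exp(K(x/s^2)-|x|^2/2s^2)$. If $K$ is a polynomial, its degree is therefore at most two, and $Y$ is Gaussian.

Put $Y^\circ=Y_z-\mathbb EY_z$, so that $V-v$ has the conditional law of $(s/\sigma_t)(N+\epsilon_tY^\circ)$. Fix $x$ and let $t\uparrow1$. Then $\epsilon_t\downarrow0$, the moments of $Y^\circ$ stay bounded, and its third-moment tensor converges to $D^3K(x/s^2)$.

*Part 1.* Let $L_t=(s/\sigma_t)D_xf_*(x,t)$, which is invertible and tends to $I$. Define $\Psi_t(y)=\mathbb E\psi_\tau(L_t(N+y))$. This function is odd. It is a Gaussian convolution of a function bounded by one, so its derivatives of each order are bounded uniformly in $t$. Since $\mathbb EY^\circ=0$, Taylor's formula gives
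$$B_\tau(f_*;z)=\mathbb E\Psi_t(\epsilon_tY^\circ)=\tfrac16\epsilon_t^3\,\mathbb E\,D^3\Psi_t(0)[Y^\circ,Y^\circ,Y^\circ]+O(\epsilon_t^4).$$

By dominated convergence, $D^3\Psi_t(0)\to D^3\Psi_1(0)$. Orthogonal equivariance gives $D^3\Psi_1(0)[y,y,y]=c_\tau|y|^2y$, where
$$c_\tau=\mathbb E\frac{N_1^4-3N_1^2}{n_\tau(N)}=\frac{3}{d(d+2)}\,\mathbb E\frac{|N|^2(|N|^2-d-2)}{n_\tau(N)} .$$
The last numerator has mean zero and changes sign once, from negative to positive, as $|N|$ increases. The weight $1/n_\tau$ is strictly decreasing in $|N|$. Hence $c_\tau<0$, and
$$\epsilon_t^{-3}B_\tau(f_*;x,t)\longrightarrow\tfrac16c_\tau\,(\nabla\operatorname{tr}D^2K)(x/s^2).$$

If $f_*$ were stationary, its continuous field would vanish everywhere, and $K$ would have constant Laplacian. After subtracting a multiple of $|\theta|^2$, it would be harmonic with quadratic growth. By Liouville's theorem it would be a polynomial, so $Y$ would be Gaussian.

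*Part 2.* For a unit vector $\xi$, let $m^\circ(\xi)$ be the median of $\xi\cdot(N+\epsilon_tY^\circ)$. The distribution function of this variable is $y\mapsto\mathbb E\Phi(y-\epsilon_t\,\xi\cdot Y^\circ)$. Its derivative converges uniformly to $\Phi'$, and its value at zero is
$$\tfrac12+\tfrac16\Phi'(0)\,\epsilon_t^3\,\mathbb E(\xi\cdot Y^\circ)^3+O(\epsilon_t^4).$$
Therefore
$$\epsilon_t^{-3}m^\circ(\xi)\longrightarrow-\tfrac16D^3K(x/s^2)[\xi,\xi,\xi].$$

Suppose that $\Omega$ is empty. Then each $m^\circ$ is the restriction of a linear function to the unit sphere, and so is the limit. For every $\theta$, the cubic polynomial $D^3K(\theta)[\xi,\xi,\xi]$ is thus divisible by $\xi\cdot\xi$. Hence $(\xi\cdot\nabla)^3K=0$ for every complex $\xi$ with $\xi\cdot\xi=0$.

Since $d\ge2$, these vectors contain a basis of $\mathbb C^d$. In that basis, every partial derivative of order $2d+1$ repeats some direction three times, so it annihilates $K$. Then $K$ is a polynomial and $Y$ is Gaussian, which is a contradiction.

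So $\Omega$ is nonempty. For some pair $\xi,\xi'$, the analytic function
$$z\longmapsto m_z(\xi+\xi')-m_z(\xi)-m_z(\xi')$$
is therefore not identically zero. It vanishes on $\mathcal S\setminus\Omega$.

*Part 3.* Suppose that $m_z$ is linear for some $z\in\mathcal S$. By (1), there are positive weights $w_j$ and a translated, dilated copy $\{y_j\}$ of the support of $Y_0$ such that
$$\sum_jw_j\Phi(\xi\cdot y_j)=\tfrac12\qquad\text{for all unit }\xi .$$
Choose a plane onto which orthogonal projection is injective on $\{0\}\cup\{\pm y_j\}$. Identify the plane with $\mathbb C$, and let $c_j$ be the projection of $y_j$. Differentiation along its unit circle gives
$$\sum_jw_j(\bar c_j\varsigma-c_j/\varsigma)\exp\bigl(-(\bar c_j\varsigma+c_j/\varsigma)^2/8\bigr)=0$$
for $|\varsigma|=1$. By analytic continuation, this holds for all $\varsigma\ne0$.

For $c\ne0$, the terms for $c$ and $-c$ combine with coefficient $w(c)-w(-c)$, where an absent point has weight zero. Along a ray $\varsigma\to\infty$, the function multiplying this coefficient has modulus of order $|\varsigma|\exp(-\operatorname{Re}(\bar c^2\varsigma^2)/8)$. On a generic ray these exponents are distinct for distinct pairs $\pm c$, so every coefficient must vanish.

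The set $\{c_j\}$ is thus symmetric about zero. By the choice of plane, so is $\{y_j\}$. This contradicts the assumption on the support. □

## A.4 Large rank-one corrections

**Proof of Lemma 5.** Since $\tau>0$, the matrix $\nabla\psi_\tau$ is positive definite. The function $a\cdot\mathbb E_z\psi_\tau(C)$ is therefore strictly increasing in $\omega$, with limits $\pm1$. It is also jointly continuous in $(a,\omega)$. Its root is thus unique and continuous in $a$. Since $w\le1/\tau$, the weighted velocity is continuous in $a$ as well.

For the uniform limits, it suffices to consider sequences with $\lambda\to\infty$, $z\to z_\infty$, and $\xi\to\xi_\infty$. We may pass to subsequences, and we suppress the sequence index.

*The root.* Write
$$U=a\cdot C/\lambda=\omega'+\xi'\cdot V,\qquad \omega'=\omega+a\cdot q/\lambda,\qquad \xi'=\xi+P^\top a/\lambda .$$
The component of $C$ orthogonal to $a$ has norm at most $R|\tilde V|$. Hence
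$$\bigl|n_\tau(C)-\lambda|U|\bigr|\le R|\tilde V|+\bar\tau .$$
Let $\omega'\to\omega_\infty\in[-\infty,\infty]$. Dominated convergence in $\mathbb E_z[\lambda U/n_\tau(C)]=0$ gives
$$\mathbb E_{z_\infty}\operatorname{sign}(\omega_\infty+\xi_\infty\cdot V)=0 .$$
So $\omega_\infty=-m_{z_\infty}(\xi_\infty)$, which proves the first limit.

*Coordinates near the median hyperplane.* Choose isometries $O:\mathbb R^{d-1}\to(\xi')^\perp$ that converge along the sequence, and write
$$V=(U-\omega')\xi'/|\xi'|^2+Oy .$$
Then $C=C_0(y)+Ue$ for a vector $e$ with $|e|/\lambda\to1$. The affine map $C_0$ takes values orthogonal to $a$, so its coefficients are bounded.

Put $b(y)=n_\tau(C_0(y))/\lambda$. Let $\lambda\eta$ be the Euclidean norm of the coefficients of the affine map $y\mapsto(C_0(y),\tau)$. Then $\eta>0$ and $\eta\to0$. We claim that, for each $c>0$,
$$\int|\log(b(y)/\eta)|\,e^{-c|y|^2}dy=O(1).\tag{7}$$

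For the upper bound, $b/\eta\le\sqrt{2(1+|y|^2)}$. For the lower bound, one coordinate of the affine map gives $b/\eta\ge(d+1)^{-1/2}|\alpha+\beta\cdot y|$, with $\alpha^2+|\beta|^2=1$. For Gaussian $y$ and small $\varrho$, the event $|\alpha+\beta\cdot y|\le\varrho$ has probability $O(\sqrt\varrho)$. This follows from a density bound if $|\beta|\ge\sqrt\varrho$, and from Markov's inequality otherwise. These bounds prove (7).

*Concentration of the weight.* The function $n_\tau$ is 1-Lipschitz, and $n_\tau(C)\ge\lambda|U|$. For large $\lambda$, these facts give
$$\max(|U|,b/3)\le\max(|U|,b-2|U|)\le n_\tau(C)/\lambda\le(1+o(1))(b+|U|).$$
Consequently, $I(y)=\int_{-1}^1\lambda w\,dU$ satisfies
$$(2-o(1))\log(1+1/b)\le I(y)\le2+2\log^+(3/b).$$
By (7), the ratio $I(y)/(2\log(1/\eta))$ tends to one in $L^1(e^{-c|y|^2}dy)$.

Let $j(U,y)$ be the conditional density of $(U,y)$, multiplied either by $1$ or by a coordinate of $V$. Both $j$ and $\partial_Uj$ have uniform Gaussian bounds. Since $\lambda w\le1/|U|$, two simplifications each cost $O(1)$: discarding the region $|U|>1$, and replacing $j(U,y)$ by $j(0,y)$ on the rest. Hence
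$$\iint\lambda w\,j\,dU\,dy=2\log(1/\eta)\Bigl(\int j(0,y)\,dy+o(1)\Bigr).$$

Divide the formula for each coordinate of $V$ by the formula for $1$. The limiting denominator is positive because the density is positive. We obtain
$$v_w\longrightarrow\mathbb E_{z_\infty}\bigl[V\mid\xi_\infty\cdot V=m_{z_\infty}(\xi_\infty)\bigr]=u_{z_\infty}(\xi_\infty).$$
Continuity of $u$ gives the second limit. □
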